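\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\W}{\mathcal W}
\newcommand{\A}{\mathcal A}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bw}{\bm\omega}
\newcommand{\imp}{\mathbf 1_0}
\newcommand{\Xr}{\widetilde X}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\MMSE}{MMSE}

\title{Unpaired Losses Match Supervised Ones up to Constants\\
for Deblurring with Bounded, Exponentially Mixing Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
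Unpaired deblurring methods compare distributions, of measurements or of
restorations, in place of a supervised error that they cannot evaluate. We
prove that these comparisons control the supervised error linearly. We consider
spatially uniform blur, Gaussian noise, the per-pixel Wasserstein distance, and
any stationary image prior that is bounded, exponentially mixing, and has a
positive spectrum. Errors are measured up to shift and sign. On the clean side,
the mean squared error of any shift-equivariant restorer is at most a constant
times the sum of its matching loss and a ridge-regression residual, computed
from degraded images and the noise level. The constant depends only on the
prior. If the images contain an independent smooth grain, the reverse inequality
also holds, and a two-sided matching objective selects a plug-and-play fixed
point whose error is within a constant factor of that obtained with the true
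blur, for any fixed local Lipschitz denoiser. On the degraded side, the matching
loss is equivalent to the paired loss. Here the constant depends on the kernel
only through its effective area, even when whole frequency bands are suppressed.
For a known prior and a bounded effective area, a kernel with $p$ coefficients
can be learned from $n$ degraded pixels with squared error $O(p/n)$. This is the
paired minimax rate at a fixed noise level when $n\ge p^2$. The constants are
not explicit.
\end{abstract}

\section{Introduction}

Deblurring asks for a clean image $x$ given $y=a*x+\varepsilon$. When the kernel
$a$ is unknown and no pairs $(x,y)$ can be acquired, one may still have two
unrelated collections of images, one clean and one degraded. \citet{meanti} fit
the kernel so that synthetic measurements follow the law of the real ones.
\citet{ryckeboer} add a second loss, which asks restored measurements to follow
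the law of the clean images. Each loss stands in for a supervised error. However,
a transport distance between laws ignores which output came from which input. It
is a \emph{lower} bound on the supervised error, whereas a guarantee requires an
upper bound.

Existing theory gives reasons to doubt that such a bound exists. Second moments
determine the operator only up to an orthogonal transformation \citep{meanti}.
For an isolated component with signal-to-noise ratio $\rho\ll1$,
\citet{ryckeboer} show that the measurements carry information of order $\rho^2$
about a relative gain error, although the cost of this error in reconstruction
is of order $\rho$. They also point out that their clean-side loss is biased,
and they assess the effect of this bias experimentally. In this paper, we ask
how much is lost by replacing pairs with distributions.

\paragraph{Our approach.}
We study whole images, modeled as stationary random fields that are bounded and
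exponentially mixing, with a positive spectrum. Such a field is non-Gaussian at
every frequency, and its high-order cumulants couple every frequency to the
others. The frequencies that a blur transmits therefore serve as a reference for
those that it suppresses. We extract this reference by applying a matched filter
and taking a cross-cumulant of high order, which returns approximately the
kernel itself. We then show that this statistic is Lipschitz for the Wasserstein
distance, in the $\ell^2$ norm over all lags. This gives a single stability
inequality, free of any dimension or condition number, which applies to both
sides of the inverse problem.

\paragraph{Contributions.}
For these priors, with uniform blur, Gaussian noise and Wasserstein losses, and
up to shift and sign, we prove the following.
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item Measurement matching is equivalent to paired regression. The constant
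depends only on the prior and on the effective area of the kernel. No condition
is placed on the support of the kernel or on the zeros of its transfer function
(Theorem~\ref{thm:main}, Corollary~\ref{cor:F}).
\item Reconstruction matching plus a ridge residual bounds the error of every
shift-equivariant restorer, uniformly over blurs and noise levels. For images
with an independent smooth grain, the bound is two-sided
(Theorem~\ref{thm:G}). It then gives oracle inequalities for linear restorers
and for plug-and-play fixed points with a fixed local Lipschitz denoiser
(Theorem~\ref{thm:oracle}).
\item With a known prior, kernels with $p$ coefficients and bounded effective
area are learned from $n$ degraded pixels at the rate $p/n$. At a fixed noise
level and for $n\ge p^2$, pairs improve only the constant
(Theorem~\ref{thm:rate}).
\end{itemize}

\section{Related Work}

\paragraph{Guarantees for unpaired operator learning.}
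The two losses that we study are Wasserstein versions of those of \citet{meanti}
and \citet{ryckeboer}. \citet{cao} analyze moment matching for a low-dimensional
family of corrections, and obtain local identifiability and asymptotic
variances under a rank condition. \citet{bao} bound the bias caused by training
a diffusion model on surrogate pairs. These works do not give a global bound on
the supervised error that is uniform over an infinite-dimensional class of
operators.

\paragraph{Blind deconvolution and higher-order statistics.}
For an i.i.d.\ non-Gaussian input, a filter that preserves the law of the input
is a signed shift \citep{benveniste,donoho}, and the phase of a transfer function
can be estimated from polyspectra \citep{lii}. Two ideas in our proof come from
this literature: a slice of a cumulant can be proportional to the kernel
\citep{giannakis}, and cross-cumulants raise an impulse response to a power,
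which isolates its largest entry \citep{shalvi}. Recovery from shift-invariant
moments is also central to multi-reference alignment, where rates depend on the
Fourier support of the signal \citep{bandeira}, and to multi-target detection,
where \citet{little} prove H\"older stability for signals with a non-vanishing
Fourier transform. Our input need not be a linear process, our kernels may be
band-limited, and our estimate is Lipschitz. The non-degeneracy of the
cumulants, which is usually assumed, is derived here from the assumptions on the
pixels.

\paragraph{Perception and distortion.}
\citet{blau} and \citet{freirich} describe the smallest distortion compatible
with a given distance between the restored and clean laws. We bound the
distortion of a given restorer from above. Unlike risk estimates in the style of
\citet{stein}, our bound does not use the forward operator, but it holds only up
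to a constant factor.

\section{Setting}\label{sec:setting}

\paragraph{Notation.}
Images are real random fields on $\Z^d$. A filter is a real
$f\in\ell^2(\Z^d)$, with norm $\|f\|$, reflection $\check f(t)=f(-t)$ and
transfer function $\hat f(\omega)=\sum_tf(t)e^{-i\omega\cdot t}$. Tori carry their
uniform probability measure. We write $\imp$ for the unit impulse and $\tau_s$
for the shift by $s$, and we set
\[
\A=\{f:\|\hat f\|_\infty\le1\},\qquad
\dist(a,b)=\min_{s\in\Z^d,\,\pm}\|a\pm\tau_sb\|.
\]
A point spread function (PSF) is a non-negative filter with unit sum. It belongs
to $\A$, and between two PSFs the minimum above needs no change of sign. The
\emph{effective area} of a PSF $b$ is $1/\|b\|^2$. For a flat PSF, it is the
number of pixels covered.

For a stationary field $U$, we write $\|U\|=(\E U_0^2)^{1/2}$, and $S_U$ for its
spectral density when it exists. We compare laws with the per-pixel Wasserstein
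metric \citep{gray,ruschendorf},
\[
\W(U,V)=\inf\{\|U'-V'\|:\ (U',V')\text{ jointly stationary},\ U'\sim U,\ V'\sim V\}.
\]

\paragraph{Image priors.}
The clean image $X$ has law $P_X$, and its mean has been subtracted.

\begin{assumption}\label{as:mix}
The field $X$ is stationary, centered and bounded. For every $k$, there are
$C_k,\lambda_k>0$ such that
\[
\big|\E[\varphi(X_J)\mid X_I]-\E\varphi(X_J)\big|\le C_ke^{-\lambda_kD}\quad\text{a.s.}
\]
for all sets $I,J$ of at most $k$ sites at distance $D$ and all measurable
$|\varphi|\le1$. The spectral density $S$ of $X$ satisfies
$0<S_{\min}\le S\le S_{\max}$.
\end{assumption}

\begin{assumption}[Grain]\label{as:grain}
We have $X=Z+\xi$, where $Z$ is stationary and $\xi$ is i.i.d.\ and independent
of $Z$, with an absolutely continuous density of finite Fisher information.
\end{assumption}

Every finitely dependent field satisfies the mixing condition. Examples are dead
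leaves models with leaves of bounded size \citep{lee}, and shift-equivariant
networks with a finite receptive field applied to i.i.d.\ noise. If such a field
is bounded, adding an arbitrarily faint bounded grain with finite Fisher
information makes both assumptions hold.

\paragraph{Unpaired and supervised losses.}
For a PSF $b$, let $Y_b=b*X+\varepsilon$, where $\varepsilon$ is independent white
Gaussian noise of variance $\sigma^2\in(0,1]$. The real measurement is $Y=Y_a$ for
an unknown PSF $a$. A \emph{restoration} $\Xr$ is any square-integrable field
obtained by a measurable shift-equivariant map from $Y$ and, possibly, an
independent stationary random seed. The two matching losses are
\[
F(b)=\W(Y_b,Y)^2,\qquad G(\Xr)=\W(\Xr,X)^2.
\]
We also use the residual of the ridge regression of the restoration on its own
input,
\begin{equation}\label{eq:Lambda}
\Lambda(\Xr)=\inf_{w\in\ell^2}\big\{\|\Xr-w*Y\|^2+\sigma^2\|w\|^2\big\}.
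\end{equation}
None of these quantities requires pairs or the kernel $a$. The supervised errors
are
\[
F_{\rm pair}(b)=\inf_s\|a*X-\tau_sb*X\|^2,\qquad
\MSE(\Xr)=\inf_{\gamma\in\Gamma}\|\Xr-\gamma X\|^2.
\]
Here $\Gamma$ consists of the shifts, and also of their negatives if $-X\sim X$.
We write $\MMSE$ for the infimum of $\MSE$ over all restorations, including those
that use $a$.

\section{Theory}\label{sec:theory}

\paragraph{A stability inequality.}
Our results rest on the following statement. A \emph{Gaussian noise} means a
centered stationary Gaussian field, possibly zero, that is independent of $X$
and has a spectral density.

\begin{theorem}[Laws determine filters linearly]\label{thm:main}
Under Assumption~\ref{as:mix}, for every $\kappa\ge1$ there is a constant $C$,
depending only on $P_X$ and $\kappa$, such that
\[
\dist(a,b)\le C\,\W(a*X+N,\ b*X+N')
\]
for all $a\in\ell^2$, all $b\in\A$ with $\|b\|^2\ge1/\kappa$, and all Gaussian
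noises $N,N'$ with $S_{N'}\le1$.
\end{theorem}

\begin{corollary}[Measurement side]\label{cor:F}
Under Assumption~\ref{as:mix}, let $a,b$ be PSFs, one of which has effective area
at most $\kappa$. Then, with $C=C(P_X,\kappa)$,
\[
F(b)\le F_{\rm pair}(b)\le C\,F(b).
\]
Moreover, let $R$ be a shift-equivariant restorer with
$\|R(U)-R(V)\|\le L\|U-V\|$ for jointly stationary inputs. Its errors on real and
synthetic data satisfy
\[
\big|\MSE(R(Y))^{1/2}-\MSE(R(Y_b))^{1/2}\big|\le L\sqrt{C\,F(b)}.
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}.

\paragraph{Interpretation.}
The constant does not depend on where the kernel error lies in the spectrum.
Suppose that $a$ and $b$ differ by a fixed relative error on a band where the SNR
is $\rho\ll1$, and that the noise level and the effective area are held fixed.
Then $F$ is of order $\rho$, like the paired loss. This is consistent with the
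$\rho^2$ law of \citet{ryckeboer}, which concerns a component observed alone. In
a whole image, the other components supply the missing information.

\paragraph{Reconstruction side.}
A restoration is compared with $X=\imp*X$, and the unit impulse has effective
area one. The dependence on the blur therefore disappears.

\begin{theorem}[Restoration error without pairs]\label{thm:G}
Under Assumption~\ref{as:mix}, there is a constant $C$, depending only on $P_X$,
such that for every PSF $a$, every $\sigma\in(0,1]$ and every restoration $\Xr$,
\[
\MSE(\Xr)\le C\,\big(G(\Xr)+\Lambda(\Xr)\big).
\]
If Assumption~\ref{as:grain} also holds, then
$G(\Xr)+\Lambda(\Xr)\le C\,\MSE(\Xr)$.
\end{theorem}

The theorem covers nonlinear and randomized restorers alike. For two standard
families, the term $\Lambda$ can be removed. The first consists of linear
restorers, such as the Tikhonov filter $w_b$ below. We define
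\begin{equation}\label{eq:wiener}
\hat w_b=\frac{\overline{\hat b}}{|\hat b|^2+\sigma^2},\qquad
H_b=\frac{\sigma^2}{|\hat b|^2+\sigma^2},\qquad e(b)=\int H_b(\omega)\dd\omega .
\end{equation}
The second consists of restorations $\Xr_b$ that solve
\begin{equation}\label{eq:pnp}
\check b*(b*\Xr_b-Y)+\sigma^2\,\Phi(\Xr_b)=0 .
\end{equation}
Here $\Phi$ is \emph{local and Lipschitz}: $\Phi(x)_t$ is a fixed Lipschitz
function of a finite window of $x$ around $t$. When $\Phi$ is a multiple of the
residual of a denoiser, Eq.~(\ref{eq:pnp}) describes the fixed points of
regularization by denoising \citep{romano} and of plug-and-play half-quadratic
splitting with a fixed denoiser \citep{zhang}.

\begin{theorem}[Oracle inequalities]\label{thm:oracle}
Under Assumptions~\ref{as:mix} and~\ref{as:grain}, the following hold for all PSFs
$a,b$ and all $\sigma\in(0,1]$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
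\item For every $w\in\ell^2$, we have $\MSE(w*Y)\le C\,(G(w*Y)+\MMSE)$, with
$C=C(P_X)$. If $G(w*Y)\le G(w_a*Y)$, then $\MSE(w*Y)\le C\,\MMSE$.
\item Let $\Xr_a,\Xr_b$ solve Eq.~(\ref{eq:pnp}) with kernels $a,b$, and let
$\mathcal L(b)=F(b)/\sigma^2+G(\Xr_b)$. Then, with $C=C(P_X,\Phi)$,
\[
\MSE(\Xr_b)\le C\,\big(G(\Xr_b)+e(b)\big)
\quad\text{and}\quad
\MSE(\Xr_b)\le C\,\big(\mathcal L(b)+\MMSE\big).
\]
If $\mathcal L(b)\le\mathcal L(a)$, then $\MSE(\Xr_b)\le2C\,\MSE(\Xr_a)$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:G} and~\ref{thm:oracle} are proved in Appendix~\ref{app:rec}.

\paragraph{The bias of the clean-side loss.}
Up to scaling, $\mathcal L$ is the two-sided objective $F+\lambda G$ of
\citet{ryckeboer} with $\lambda=\sigma^2$. Its minimizer need not be the true
kernel. By part (ii), this bias costs at most a constant factor in restoration
error, however ill-conditioned the blur and however small the noise. The proof
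uses $F$ only through power spectra, to ensure that $e(b)$ is not much larger
than $e(a)$. Everything else, including the phase, is controlled by $G$.

\paragraph{From population losses to finite samples.}
An inequality between population losses does not by itself give a sample
complexity. The statistics used in its proof do. For $r\ge1$, let $\mathcal K$ be
the set of PSFs supported in $B_r=\{-r,\dots,r\}^d$ with effective area at most
$\kappa$, and let $p=|B_r|$.

\begin{theorem}[The paired rate]\label{thm:rate}
Under Assumption~\ref{as:mix}, suppose that $P_X$ is known and that two
independent copies of $Y$ are observed on a cube of $n$ pixels. There is an
estimator $\tilde a$, which does not use $\sigma$, such that
\[
\sup_{a\in\mathcal K}\E\dist(\tilde a,a)^2\le C\,\frac pn,\qquad C=C(P_X,\kappa).
\]
If $\kappa\ge2$ and $n\ge p^2$, every estimator has worst-case risk at least
$c\,\sigma^2p/n$ on $\mathcal K$, with $c=c(P_X)>0$, even if it is also given the
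clean images that produced the measurements.
\end{theorem}

The proof is in Appendix~\ref{app:rate}.

\paragraph{Role of the assumptions.}
Boundedness cannot simply be dropped. If $X$ is white Gaussian noise, then $a$
and $\check a$ give the same law, so Theorem~\ref{thm:main} fails.
Theorem~\ref{thm:G} fails too: for $a=\imp$ and an all-pass filter $w$ that is not
a signed shift, $w*Y$ has $G+\Lambda\le2\sigma^2$, while its error stays bounded
away from zero as $\sigma\to0$.

Both terms in Theorem~\ref{thm:G} are needed. An independent sample from the
prior has $G=0$, and the zero restoration has $\Lambda=0$.

Finally, the constant in Corollary~\ref{cor:F} must depend on $\kappa$. Let $X$ be
i.i.d., $\sigma=1$, $b$ flat on a cube, and $a=(1-\eta)b+\eta\imp$. As the cube
grows, $\dist(a,b)\to\eta$ and $F(b)\to\W(\eta X+\varepsilon,\varepsilon)^2$. The
$\chi^2$ divergence of $\eta X_0+\varepsilon_0$ from $\varepsilon_0$ is
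$\E e^{\eta^2X_0X_0'}-1=O(\eta^4)$, where $X_0'$ is an independent copy of $X_0$.
The limit of $F(b)$ is thus $O(\eta^4)$, by the inequality
$W_2^2\le2\,\mathrm{KL}$ of \citet{talagrand}.

\section{Concluding Remarks}

For uniform blur with Gaussian noise, and for bounded, exponentially mixing
priors with a positive spectrum, we have bounded supervised errors linearly by
quantities that need no pairs. The degraded-side constant depends on the
effective area of the blur, whereas the clean-side constant depends only on the
prior. The main limitation is that the constants come from a compactness
argument and may be very large. Moreover, the losses are Wasserstein distances
rather than the integrated KL divergence used in practice, and we do not show
that gradient descent minimizes them. Spatially varying blur, subsampling and
priors with long-range dependence are not covered.

\appendix

\section{Technical details for Theorem~\ref{thm:main}}\label{app:main}

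Assumption~\ref{as:mix} is in force in all appendices, and the value of $C$ may
change from line to line. We use two standard facts. First, in a stationary
coupling of centered fields with spectral densities, the cross-spectral density
has modulus at most $\sqrt{S_US_V}$. Hence
\begin{equation}\label{eq:spec}
\big\|\sqrt{S_U}-\sqrt{S_V}\big\|_{L^2}\le\W(U,V).
\end{equation}
The second is the \emph{product formula} of \citet{leonov}; see also
\citet[Section~2.3]{brillinger}. A joint cumulant of several products is a sum
over the partitions of all their factors whose blocks connect the products. Each
partition contributes the product of the cumulants of its blocks.

\subsection{The Wasserstein distance controls cumulant slices}

For $z\in(\Z^d)^m$, let $c_m(z)=\cum(X_0,X_{z_1},\dots,X_{z_m})$. These $m+1$ sites
split into two groups at distance at least $|z|_\infty/m$. The cumulant would
vanish if the groups were independent. By mixing, every mixed moment is
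exponentially close to its value under independence. Thus $c_m$ decays
exponentially, and its Fourier transform $\hat c_m$ is real-analytic on
$(\T^d)^m$.

For filters $f_0,\dots,f_m$, and writing $\bw=(\omega_1,\dots,\omega_m)$,
multilinearity gives
\begin{align}
\cum\big((f_0*X)_0,\dots,(f_m*X)_0\big)
&=\sum_zc_m(z)\sum_yf_0(-y)\prod_{j=1}^mf_j(-y-z_j)\label{eq:space}\\
&=\int\hat c_m(\bw)\,\hat f_0(-\omega_1-\dots-\omega_m)
\prod_{j=1}^m\hat f_j(\omega_j)\dd\bw.\label{eq:freq}
\end{align}
Both expressions are bounded by $\|c_m\|_1\prod_{j=0}^m\|f_j\|$. This bounds all
moments, so the identities extend from finitely supported filters to $\ell^2$.

We call $U=a*X+N$ \emph{normalized} if $a\in\A$ and $N$ is a Gaussian noise with
$S_N\le1$. For such a field, the bound above yields
\begin{equation}\label{eq:moments}
\|(u*U)_0\|_{L^q}\le C_q\|u\|\qquad(u\in\ell^2,\ q<\infty).
\end{equation}
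Let $m\ge3$ be odd, let $v\in(\Z^d)^m$, and let $u$ have a bounded transfer
function. We define
\[
\Psi_{u,v}(a)(s)=\cum\big(U_s,(u*U)_{v_1},\dots,(u*U)_{v_m}\big),\qquad
K_{u,v}(a)=\langle\check u,\Psi_{u,v}(a)\rangle .
\]
Thus $K_{u,v}(a)$ is the same cumulant with $(u*U)_0$ in place of $U_s$. Neither
quantity depends on the Gaussian noise. Since $X$ is stationary and $m+1$ is even,
both are unchanged when $a$ is replaced by $\pm\tau_sa$. All tuples $v$ below have
odd length at least three.

\begin{lemma}\label{lem:W}
If $U=a*X+N$ and $V=b*X+N'$ are normalized and $u\in\A$, then
\[
\|\Psi_{u,v}(a)-\Psi_{u,v}(b)\|\le C\,\W(U,V),
\]
where $C$ depends only on $P_X$ and $m$.
\end{lemma}

\begin{proof}
For $I\subset\{1,\dots,m\}$, define the field
$P^I(U)_t=\prod_{j\in I}(u*U)_{t+v_j}$. We first show that, once centered, it has
a spectral density bounded by $C$. Expand the covariance of $P^I(U)_0$ and
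$P^I(U)_t$ with the product formula. A block contained in one of the two products
contributes a bounded constant. For a block that meets both, we use
Eq.~(\ref{eq:freq}), with $f_0$ taken from the first product. Its cumulant is the
integral of a bounded function against $e^{it\cdot\omega}$, where $\omega$ is a
non-empty sum of the $\omega_j$. Such a sum is uniformly distributed on $\T^d$, so
this cumulant, as a function of $t$, has a bounded Fourier transform. The noise
affects only blocks of size two, for which the same conclusion holds because
$S_N\le1$. Each partition has at least one block that meets both products, and a
convolution of bounded functions on $\T^d$ is bounded. This proves the claim.

Now take a stationary coupling with $\|U-V\|=\delta$, and a finitely supported
$\phi$ with $\|\phi\|=1$. The number $\langle\phi,\Psi_{u,v}(a)\rangle$ is a fixed
polynomial in the moments
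\[
\E P^I(U)_0\qquad\text{and}\qquad\E\big[(\check\phi*U)_0\,P^I(U)_0\big].
\]
These are bounded by Eq.~(\ref{eq:moments}). It suffices to show that each changes
by at most $C\delta$ when $U$ is replaced by $V$.

We have $\|u*(U-V)\|\le\delta$. Replacing one factor at a time, H\"older's
inequality and Eq.~(\ref{eq:moments}) give
$\|P^I(U)_0-P^I(V)_0\|_{L^{3/2}}\le C\delta$. This handles the moments of the
first kind. For the second kind, the change is
\[
\E\big[(\check\phi*(U-V))_0\,P^I(U)_0\big]
+\E\big[(\check\phi*V)_0\,\big(P^I(U)_0-P^I(V)_0\big)\big].
\]
The second term is $O(\delta)$ by H\"older's inequality and
Eq.~(\ref{eq:moments}) with $q=3$. Since $U-V$ is centered, stationarity turns the
first term into $\E[(U-V)_0\,(\phi*\bar P)_0]$, where $\bar P$ is the centered
version of $P^I(U)$. By the claim, $\|\phi*\bar P\|\le C$, so this term is
$O(\delta)$ too. We conclude by taking the supremum over $\phi$ and the infimum
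over couplings.
\end{proof}

\subsection{Bounded images are non-Gaussian at every frequency}

Consider the slice
$\Sigma_m(\omega)=\{\bw:\omega+\omega_1+\dots+\omega_m=0\}$, which is a translate
of a connected torus. For a trigonometric polynomial
$h(\bw)=\sum_vh_ve^{i\bw\cdot v}$, define the continuous function
\[
\eta(\omega)=\|h\,\hat c_m-1\|_{L^2(\Sigma_m(\omega))}.
\]
The next lemma says that $\hat c_m$ can be approximately inverted. It is a
frequency-wise analogue of the theorem of \citet{marcinkiewicz} that a
non-Gaussian law has infinitely many nonzero cumulants.

\begin{lemma}\label{lem:invert}
For every $\omega_*\in\T^d$, there are infinitely many odd $m$ for which a choice
of $h$ makes both $\eta(\omega_*)$ and $\|\eta\|_{L^2}$ arbitrarily small.
\end{lemma}

\begin{proof}
By mixing, the series $\psi=\sum_te^{-i\omega_*\cdot t}\,\E[X_t\mid X_0]$ converges
in $L^\infty$. The function
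\[
\chi(\lambda)=\E[\psi\,e^{\lambda X_0}]\big/\E[e^{\lambda X_0}]
\]
is therefore bounded and real-analytic on $\mathbb R$. Its derivatives at zero are
\[
\chi^{(m)}(0)=\cum(\psi,X_0,\dots,X_0)
=\sum_tc_m(t,\dots,t)\,e^{i\omega_*\cdot t}
=\int_{\Sigma_m(\omega_*)}\hat c_m .
\]
In particular, $\chi'(0)=S(\omega_*)>0$. The odd part of $\chi$ is thus bounded
and non-constant, so it is not a polynomial. Hence $\chi^{(m)}(0)\ne0$ for
infinitely many odd $m\ge3$.

For such an $m$, the analytic function $\hat c_m$ does not vanish identically on
$\Sigma_m(\omega_*)$. It is then nonzero almost everywhere, both on this slice and
on $(\T^d)^m$. By dominated convergence, $|\hat c_m|^2/(|\hat c_m|^2+\theta)\to1$
in both $L^2$ spaces as $\theta\downarrow0$. It remains to approximate the
continuous function $\overline{\hat c_m}/(|\hat c_m|^2+\theta)$ uniformly by a
trigonometric polynomial.
\end{proof}

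Given $m$ and $h$, let $\Theta_u(a)$ be the Fourier transform in $s$ of
$\sum_vh_v\Psi_{u,v}(a)$. With $f=u*a$, Eq.~(\ref{eq:freq}) gives
\begin{equation}\label{eq:Theta}
\Theta_u(a)(\omega)=\hat a(\omega)\Big[\sum_tf(t)^me^{i\omega\cdot t}+E_f(\omega)\Big],
\qquad
E_f(\omega)=\int_{\Sigma_m(\omega)}(h\hat c_m-1)\prod_{j=1}^m\hat f(\omega_j).
\end{equation}
Each coordinate $\omega_j$ is uniformly distributed on a slice. Therefore, if
$|\hat f|,|\hat g|\le L$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:E}
|E_f|\le L^m\eta,\qquad|E_f-E_g|\le mL^{m-1}\|f-g\|\,\eta .
\end{equation}

\subsection{From cumulants to kernels}

We first locate the kernel roughly, using scalar statistics.

\begin{lemma}[Global step]\label{lem:global}
For every $\mu>0$, there are $\theta>0$ and a finite set $\mathcal V_0$ of tuples,
depending only on $P_X$ and $\mu$, with the following property. Let
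$a,b,a_0,b_0\in\A$ satisfy $\|a-a_0\|\le\theta$ and $\|b-b_0\|\le\theta$. If
\[
|K_{u,v}(a)-K_{u,v}(b)|\le\theta\qquad
\text{for }u\in\{\check a_0,\check b_0\}\text{ and }v\in\mathcal V_0,
\]
then $\dist(a,b)\le\mu$.
\end{lemma}

\begin{proof}
Take $m$ and $h$ from Lemma~\ref{lem:invert}, at any frequency. Let $k=m+1$,
which is even, and let $\mathcal V_0=\{v:h_v\ne0\}$. Integrating
Eq.~(\ref{eq:Theta}) against $\hat u$ and using Eq.~(\ref{eq:E}) with $L=1$, we get
\[
\Big|\sum_vh_vK_{u,v}(a)-\|u*a\|_k^k\Big|\le\|\eta\|_{L^2},
\]
and similarly for $b$. Since $|x-y|^k\le|x^k-y^k|$ for $x,y\ge0$, both choices of
$u$ satisfy
\[
\big|\,\|u*a\|_k-\|u*b\|_k\big|\le
\theta':=\Big(2\|\eta\|_{L^2}+\theta\sum_v|h_v|\Big)^{1/k}.
\]
Replacing $u=\check b_0$ by $\check b$ changes each of these norms by at most
$\theta$.

Let $M=\|\check b*a\|_\infty=\max_s|\langle a,\tau_sb\rangle|$. Since
$\|\check b*a\|\le1$, interpolation and the arithmetic--geometric mean inequality
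give $\|\check b*a\|_k\le M^{1-2/k}\le M+2/k$. Therefore
\[
\|b\|^2=(\check b*b)(0)\le\|\check b*b\|_k\le M+2/k+\theta'+2\theta .
\]
The same bound holds for $\|a\|^2$, so that
\[
\dist(a,b)^2=\|a\|^2+\|b\|^2-2M\le4/k+2\theta'+4\theta .
\]
We make this at most $\mu^2$ by choosing first $m$, then $h$, and then $\theta$.
\end{proof}

The linear estimate comes from a matched filter. It gives $f$ a peak at the
origin, so that $f^m$ is nearly an impulse and Eq.~(\ref{eq:Theta}) nearly returns
$\hat a$.

\begin{lemma}[Local step]\label{lem:local}
For every $\kappa\ge1$, there are $\mu,C_*>0$ and a finite set $\mathcal V$ of
tuples, depending only on $P_X$ and $\kappa$, with the following property. If
$a,b,b_0\in\A$ satisfy $\|b_0\|^2\ge1/\kappa$, $\|a-b_0\|\le\mu$ and
$\|b-b_0\|\le\mu$, then
\[
\|a-b\|\le C_*\max_{v\in\mathcal V}\|\Psi_{\check b_0,v}(a)-\Psi_{\check b_0,v}(b)\|.
\]
\end{lemma}

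\begin{proof}
Since $\Psi_{u,v}$ is homogeneous in $u$, it suffices to prove the bound with
$u=\check b_0/\|b_0\|^2$ in place of $\check b_0$. This filter satisfies
$|\hat u|\le\kappa$ and $\|u\|\le\sqrt\kappa$. Set $\Delta=a-b$, $f=u*a$, $g=u*b$,
$\alpha=f(0)$ and $\beta=g(0)$.

\emph{A uniform gap below the peak.}
The transfer function of $u*b_0$ is $|\hat b_0|^2/\|b_0\|^2$, a probability
density bounded by $\kappa$. In particular, $(u*b_0)(0)=1$. For $t\ne0$, the set
where $|\cos(\omega\cdot t)|>\cos\frac\pi{4\kappa}$ has measure $1/(2\kappa)$, and
hence mass at most $1/2$ under this density. Thus
\[
|(u*b_0)(t)|\le\nu_0:=\tfrac12\big(1+\cos\tfrac\pi{4\kappa}\big)<1\qquad(t\ne0).
\]
Both $f$ and $g$ are within $\sqrt\kappa\,\mu$ of $u*b_0$ at every site. Put
$\nu=(1+\nu_0)/2$. For small $\mu$, we then have $|f(t)|,|g(t)|\le\nu$ for all
$t\ne0$.

\emph{Isolating the peak.}
Write the bracket in Eq.~(\ref{eq:Theta}) as $\alpha^m+T_f(\omega)$, and the
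corresponding bracket for $b$ as $\beta^m+T_g(\omega)$. Since
$\|f\|,\|g\|\le\sqrt\kappa$ and $\|f-g\|\le\kappa\|\Delta\|$,
\[
\sum_{t\ne0}|f(t)|^m\le\kappa\nu^{m-2},\qquad
\sum_{t\ne0}|f(t)^m-g(t)^m|\le2m\kappa^{3/2}\nu^{m-2}\|\Delta\|.
\]
Together with Eq.~(\ref{eq:E}), this gives $|T_f|\le\zeta$ and
$|T_f-T_g|\le\zeta\|\Delta\|$, where
\[
\zeta(\omega)=2m\kappa^{3/2}\nu^{m-2}+m\kappa^m\eta(\omega).
\]
Consequently,
\begin{equation}\label{eq:D}
D:=\Theta_u(a)-\Theta_u(b)=\alpha^m\hat a-\beta^m\hat b+\varrho,\qquad
|\varrho|\le\zeta\,\big(|\hat\Delta|+\|\Delta\|\big).
\end{equation}

\emph{Choice of the orders.}
Let $\theta=1/(40\kappa)$. For each $\omega_*$, Lemma~\ref{lem:invert} lets us
choose first a large $m$ and then $h$, so that $\zeta(\omega_*)<\theta$ and
$\|\zeta\|_{L^2}<\theta$. By continuity and compactness, we obtain finitely many
pairs $(m_i,h_i)$ such that $\|\zeta_i\|_{L^2}<\theta$ and the sets
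$\{\zeta_i<\theta\}$ cover $\T^d$. These pairs depend only on $P_X$ and $\kappa$.
Let $\mathcal V$ collect the tuples that appear in the $h_i$. We decrease $\mu$ so
that $x^j\in[1/2,2]$ whenever $|x-1|\le\sqrt\kappa\,\mu$ and
$1\le j\le\max_im_i$.

\emph{Conclusion.}
Fix $i$ and write $m=m_i$. We integrate Eq.~(\ref{eq:D}) against $\hat u$. Since
$\int\hat u\hat a=\alpha$ and $\int\hat u\hat b=\beta$,
\[
|\alpha^{m+1}-\beta^{m+1}|\le\kappa\big(\|D_i\|_{L^2}+2\theta\|\Delta\|\big).
\]
By the mean value theorem, $|\alpha^m-\beta^m|\le4|\alpha^{m+1}-\beta^{m+1}|$. Now
Eq.~(\ref{eq:D}) reads $\alpha^m\hat\Delta=D_i-(\alpha^m-\beta^m)\hat b-\varrho$.
Almost everywhere on $\{\zeta_i<\theta\}$, we thus have
\[
(\tfrac12-\theta)|\hat\Delta|\le|D_i|+4\kappa\|D_i\|_{L^2}+9\kappa\theta\|\Delta\|.
\]
Replacing the first two terms on the right by their sums over $i$ gives a bound
that holds almost everywhere on $\T^d$. Taking $L^2$ norms,
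\[
\tfrac14\|\Delta\|=(\tfrac12-10\kappa\theta)\|\Delta\|\le5\kappa\sum_i\|D_i\|_{L^2}.
\]
Each $D_i$ is the Fourier transform of a fixed linear combination of the
differences $\Psi_{u,v}(a)-\Psi_{u,v}(b)$, $v\in\mathcal V$. This proves the lemma.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:F}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $U=a*X+N$, $V=b*X+N'$ and $\delta=\W(U,V)$.

Suppose first that $U$ is normalized. Take $\mu$ from Lemma~\ref{lem:local}. By
Lemmas~\ref{lem:W} and~\ref{lem:global}, with $a_0=a$ and $b_0=b$, there is
$\delta_0=\delta_0(P_X,\kappa)>0$ such that $\delta\le\delta_0$ implies
$\dist(a,b)\le\mu$. In this case, we replace $a$ by a signed shift of it that is
within $\mu$ of $b$, which leaves $\Psi$ unchanged. Lemma~\ref{lem:local} with
$b_0=b$, followed by Lemma~\ref{lem:W}, gives $\dist(a,b)\le C\delta$. If
$\delta>\delta_0$, then $\dist(a,b)\le2\le2\delta/\delta_0$.

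In general, let $L=S_{\max}+1$, so that $S_V\le L$. Let $U'=a'*X+N''$ be the result
of filtering $U$ with the transfer function $\min(1,\sqrt{L/S_U})$. Then
$S_{U'}\le L$, and Eq.~(\ref{eq:spec}) gives
\[
S_{\min}\|a-a'\|^2\le\|U-U'\|^2=\int\big(\sqrt{S_U}-\sqrt L\big)_+^2\le\delta^2 .
\]
Hence $\W(U',V)\le2\delta$. Moreover, $|\hat a'|^2\le L/S_{\min}$ and
$S_{N''}\le L$. Dividing $U'$ and $V$ by a constant that depends only on $P_X$ makes
them normalized, and multiplies $\kappa$ by the square of this constant. The first
case gives $\dist(a',b)\le C\delta$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:F}]
Generate $Y_a$ and $Y_{\tau_sb}\sim Y_b$ from the same $X$ and $\varepsilon$. This
coupling shows that $F\le F_{\rm pair}$. Conversely,
$F_{\rm pair}\le S_{\max}\dist(a,b)^2\le CF$ by Theorem~\ref{thm:main}. In the same
coupling, $\|R(Y_a)-R(Y_{\tau_sb})\|\le L\|a*X-\tau_sb*X\|$. Since
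$\MSE(R(Y_{\tau_sb}))$ does not depend on $s$, the triangle inequality gives the
last claim.
\end{proof}

\section{Technical details for Theorems~\ref{thm:G} and~\ref{thm:oracle}}\label{app:rec}

\subsection{The Bayes risk}

From Eq.~(\ref{eq:wiener}), we have $1-\hat w_b\hat b=H_b$ and
$\sigma^2|\hat w_b|^2=H_b(1-H_b)$. Therefore
\begin{equation}\label{eq:wbounds}
\sigma^2\|w_b\|^2\le e(b),\qquad\|X-w_a*Y\|^2\le(S_{\max}+1)\,e(a).
\end{equation}
The matching lower bound is a stationary form of the inequality of
\citet{vantrees}.

\begin{lemma}\label{lem:bayes}
Under Assumption~\ref{as:grain}, $e(a)\le\max(1,J)\,\MMSE$, where $J$ is the Fisher
information of the grain.
\end{lemma}

\begin{proof}
Let $\pi$ be the density of $\xi_0$, and define
\[
V_t=-(\pi'/\pi)(\xi_t)-\sigma^{-2}(\check a*\varepsilon)_t .
\]
This centered field has $S_V=J+|\hat a|^2/\sigma^2$, and integration by parts gives
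$\E[V_0X_t]=\imp(t)$.

Write $\varepsilon=\vartheta a+\varepsilon^\perp$, where
$\vartheta=\langle a,\varepsilon\rangle/\|a\|^2$ is Gaussian with variance
$\sigma^2/\|a\|^2$ and independent of $\varepsilon^\perp$. The measurement depends
on $(\xi_0,\vartheta)$ only through $\xi_0+\vartheta$. Moreover, $V_0$ is the
difference of the scores of $\vartheta$ and $\xi_0$. Given $\xi_0+\vartheta$, both
scores have the same conditional mean, namely the score of the sum
\citep{blachman}. The remaining sources of randomness are independent of
$(\xi_0,\vartheta)$. Hence $\E[V_0\Xr_t]=0$ for every restoration and every $t$.

Let $V'$ be the result of filtering $V$ with the transfer function $1/S_V$. Then
\[
\E[V'_0(X_0-\Xr_0)]=\int1/S_V=\|V'\|^2 .
\]
By the Cauchy--Schwarz inequality, $\|X-\Xr\|^2\ge\int1/S_V\ge e(a)/\max(1,J)$. This
applies to each of the restorations $\gamma^{-1}\Xr$, $\gamma\in\Gamma$.
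\end{proof}

\subsection{Equivalence with the restoration error}

\begin{proof}[Proof of Theorem~\ref{thm:G}]
Fix $w\in\ell^2$ and let $U=w*Y=(w*a)*X+w*\varepsilon$. We apply
Theorem~\ref{thm:main} with $b=\imp$, $N'=0$ and $\kappa=1$. It provides a signed
shift $\gamma$ such that
\begin{equation}\label{eq:end}
\|w*a-\gamma\imp\|\le C\,\W(U,X)\le C\big(\|\Xr-U\|+\sqrt G\big).
\end{equation}
On the other hand,
\[
\|\Xr-\gamma X\|\le\|\Xr-U\|+\sqrt{S_{\max}}\,\|w*a-\gamma\imp\|+\sigma\|w\|.
\]
Taking for $w$ the minimizer in Eq.~(\ref{eq:Lambda}), we obtain
$\|\Xr-\gamma X\|\le C\sqrt{G+\Lambda}$.

This is the upper bound, unless $\gamma$ changes the sign and $-X\not\sim X$. In
that case,
\[
0<\W(-X,X)\le\|\Xr-\gamma X\|+\sqrt G\le C\sqrt{G+\Lambda}.
\]
Thus $G+\Lambda$ is bounded below by a positive constant that depends only on
$P_X$, and $\|\Xr-X\|\le\sqrt G+2\|X\|\le C\sqrt{G+\Lambda}$.

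For the reverse inequality, let $\gamma\in\Gamma$. Since $\gamma X\sim X$, we have
$G\le\|\Xr-\gamma X\|^2$. Choosing $w=\gamma w_a$ in Eq.~(\ref{eq:Lambda}) and using
Eq.~(\ref{eq:wbounds}) gives $\Lambda\le2\|\Xr-\gamma X\|^2+C\,e(a)$.
Lemma~\ref{lem:bayes} concludes the proof.
\end{proof}

\subsection{Oracle inequalities}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}(i)]
Let $\Xr=U=w*Y$, so that $\Lambda\le\sigma^2\|w\|^2$. Put
$Q=(\sqrt{S_U}-\sqrt S)^2$. Then $\int Q\le G$ by Eq.~(\ref{eq:spec}), and
\[
\sigma^2|\hat w|^2\le S_U\le2S_{\max}+2Q .
\]
By Eq.~(\ref{eq:end}), the set where $|\hat w\hat a|>2$ has measure at most $CG$.
Outside this set,
\[
\sigma^2|\hat w|^2\le\min\big(4\sigma^2/|\hat a|^2,\ 2S_{\max}\big)+2Q\le CH_a+2Q .
\]
Integrating over both sets gives $\Lambda\le C(G+e(a))$. The first claim follows from
Theorem~\ref{thm:G} and Lemma~\ref{lem:bayes}. The second follows because
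$G(w_a*Y)\le C\,e(a)$ by Eq.~(\ref{eq:wbounds}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}(ii)]
Let $\mathcal H$ be the filter with transfer function $H_b$. It is summable by
Wiener's lemma, and it does not increase the norm of stationary fields. With
$\Xi(x)=x-\Phi(x)$, Eq.~(\ref{eq:pnp}) can be rewritten as
\[
\Xr_b-w_b*Y=\mathcal H\,\Xi(\Xr_b).
\]
The map $\Xi$ is Lipschitz for the norm of stationary fields. Coupling $\Xr_b$ with
$X$ therefore gives
\[
\|\mathcal H\,\Xi(\Xr_b)\|\le\|\mathcal H\,\Xi(X)\|+C\sqrt G .
\]
The field $\Xi(X)$ is a bounded local function of $X$, so its covariances are
summable. Separating its mean,
\[
\|\mathcal H\,\Xi(X)\|^2\le C\int H_b^2+C\,H_b(0)^2\le C\,e(b).
\]
Here we used that $H_b(0)=\min H_b\le e(b)\le1$ for a PSF. With
Eq.~(\ref{eq:wbounds}), we obtain $\Lambda(\Xr_b)\le C(G+e(b))$, and
Theorem~\ref{thm:G} gives the first inequality.

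Next, let $x_b=\sqrt{S_{Y_b}}/\sigma=(1+|\hat b|^2S/\sigma^2)^{1/2}\ge1$. By
Eq.~(\ref{eq:spec}),
\[
\|1/x_b-1/x_a\|_{L^2}\le\|x_b-x_a\|_{L^2}\le\sqrt{F(b)}/\sigma .
\]
The ratio of $1/x_b^2$ to $H_b$ lies between two positive constants that depend only
on $S_{\min}$ and $S_{\max}$. Hence $e(b)\le C(e(a)+F(b)/\sigma^2)$, and
Lemma~\ref{lem:bayes} gives the second inequality. The last claim follows because
$\mathcal L(a)=G(\Xr_a)$ and $\MMSE$ are both at most $\MSE(\Xr_a)$.
\end{proof}

\section{Technical details for Theorem~\ref{thm:rate}}\label{app:rate}

Take $\mu,C_*,\mathcal V$ from Lemma~\ref{lem:local}, and then
$\theta,\mathcal V_0$ from Lemma~\ref{lem:global}. Since $\dist\le2$ on
$\mathcal K$, we may assume that $n\ge C_0p$ for a large constant
$C_0=C_0(P_X,\kappa)$. The statistics below involve windows of radius $O(r)$, so
at least $n/2$ translates of each window fit in the observed cube. All
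minimizations are of continuous functions over compact sets, and we select the
minimizers measurably.

\paragraph{Estimating cumulants.}
Let $u$ be a PSF supported in $B_r$. Each of $K_{u,v}(a)$ and $\Psi_{u,v}(a)(s)$ is a
fixed polynomial in moments of the form $\E\prod_j(g_j*Y)_0$ with $\|g_j\|_1\le1$.
We define $\widetilde K_{u,v}$ and $\widetilde\Psi_{u,v}(s)$ by replacing these
moments with spatial averages. We claim that, for every even $q$,
\begin{equation}\label{eq:emp}
\|\widetilde K_{u,v}-K_{u,v}(a)\|_{L^q}
+\|\widetilde\Psi_{u,v}(s)-\Psi_{u,v}(a)(s)\|_{L^q}\le C_q\,n^{-1/2},
\end{equation}
uniformly in $a,u,s,r$ and $\sigma$.

By H\"older's inequality, it suffices to prove this bound for each spatial average.
Since $\|a\|_1=1$ and $\|g_j\|_1\le1$, Minkowski's inequality reduces the problem to
the average of a monomial $P_t$ in the entries of $X$ and $\varepsilon$, at arbitrary
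fixed lags from $t$. Expand $\cum(P_{t_1},\dots,P_{t_k})$ with the product formula,
and fix $t_1$. In each partition, we can reach all the products through a sequence of
blocks, each containing a factor of a product already reached. Summing the absolute
value of such a block's cumulant over the newly reached positions gives at most a
constant, because the cumulants of $X$ and $\varepsilon$ are summable. The other
blocks are bounded. Every cumulant of $\sum_tP_t$ is thus $O(n)$, uniformly in the
lags. Its centered moment of order $q$ is then $O(n^{q/2})$, which proves
Eq.~(\ref{eq:emp}).

\paragraph{A pilot estimate from the first image.}
Fix an integer $M\ge\theta^{-2}$, and let $\mathcal N$ be the set of averages of $M$
unit impulses located in $B_r$. This set is stable under reflection and has at most
$p^M$ elements. Every $b\in\mathcal K$ is within $\theta$ of $\mathcal N$: drawing the
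impulses independently from $b$ gives a mean squared error of at most $1/M$. This is
Maurey's argument \citep{pisier}.

Let $b_0$ minimize over $b\in\mathcal K$ the quantity
\[
\max_{u\in\mathcal N,\,v\in\mathcal V_0}|\widetilde K_{u,v}-K_{u,v}(b)| .
\]
If all the estimation errors are at most $\theta/2$, then
$|K_{u,v}(a)-K_{u,v}(b_0)|\le\theta$ for all these $u,v$, and
Lemma~\ref{lem:global} gives $\dist(a,b_0)\le\mu$. By Eq.~(\ref{eq:emp}) with
$q=2M+2$ and a union bound, this fails with probability at most
$Cp^Mn^{-M-1}\le C/n$.

\paragraph{Only $O(p)$ lags are needed.}
Let $u=\check b_0$ and $\mathcal K_0=\{b\in\mathcal K:\dist(b,b_0)\le\mu\}$. For
$a,b\in\mathcal K_0$, let $a',b'$ be shifts of them that are within $\mu$ of $b_0$. By
Eq.~(\ref{eq:space}),
\[
\Psi_{u,v}(a)=\sum_zc_m(z)\,Q_z(a),\qquad
Q_z(a)(s)=\sum_ya(s-y)\prod_{j=1}^m(u*a)(v_j-y-z_j).
\]
The sequence $Q_z(a)=Q_z(a')$ vanishes for
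$|s|_\infty>3r+|v_1|_\infty+|z_1|_\infty$. Replacing one factor at a time gives
$\|Q_z(a')-Q_z(b')\|\le(m+1)\|a'-b'\|$. Since $c_m$ is summable, there is
$r_0=r_0(P_X,\kappa)$ such that, for all $v\in\mathcal V$, the part of
$\Psi_{u,v}(a)-\Psi_{u,v}(b)$ outside $B=B_{3r+r_0}$ has norm at most
$\|a'-b'\|/(2C_*)$. Lemma~\ref{lem:local} then yields
\begin{equation}\label{eq:window}
\dist(a,b)\le\|a'-b'\|\le
2C_*\max_{v\in\mathcal V}\|\Psi_{u,v}(a)-\Psi_{u,v}(b)\|_{\ell^2(B)} .
\end{equation}

\paragraph{The final estimate from the second image.}
We compute $\widetilde\Psi_{u,v}$ on the second image, and let $\tilde a$ minimize
$\max_{v\in\mathcal V}\|\widetilde\Psi_{u,v}-\Psi_{u,v}(b)\|_{\ell^2(B)}$ over
$b\in\mathcal K_0$. When $a\in\mathcal K_0$, Eq.~(\ref{eq:window}) and the triangle
inequality give
\[
\dist(\tilde a,a)\le
4C_*\max_{v\in\mathcal V}\|\widetilde\Psi_{u,v}-\Psi_{u,v}(a)\|_{\ell^2(B)} .
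\]
We condition on the first image and apply Eq.~(\ref{eq:emp}) with $q=2$. The mean
square of the right-hand side is at most $C|B|/n\le Cp/n$. The event
$a\notin\mathcal K_0$ adds at most $C/n$, which proves the upper bound.

\paragraph{The lower bound with pairs.}
Consider the kernels
\[
a(0)=\tfrac34,\qquad a(t)=\frac1{4(p-1)}+\frac{c_0\sigma}{\sqrt n}\,\chi(t)
\quad\text{for }t\in B_r\setminus\{0\},
\]
where $\chi(t)=-\chi(-t)\in\{\pm1\}$ and $0<c_0\le1/4$. They belong to $\mathcal K$ when
$n\ge p^2$ and $\kappa\ge2$, and they form a hypercube of dimension $(p-1)/2$. The
inner product of two of them is at least $9/16$, and at most $7/16$ after a nonzero
shift. Hence $\dist$ is the $\ell^2$ distance on this family. By the triangle
inequality, we may restrict to estimators with values in the family, at the cost of a
factor of four.

Flipping one pair of signs changes the joint law of the clean and degraded images by a
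KL divergence of at most $16c_0^2\|X\|^2$. We choose $c_0$ so that this is at most
$1/2$, and the total variation distance is then at most $1/2$. By Assouad's lemma
\citep[Chapter~2]{tsybakov}, for every estimator there is a kernel in the family for
which at least a quarter of the signs are wrong in expectation. The risk is therefore
at least $c\,\sigma^2p/n$. \qed

\end{document}
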